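\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ptrain}{P_{\mathrm{train}}}
\newcommand{\cvar}{\mathrm{CVaR}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{DORO without Duality: A Short Proof of the Excess Risk Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust optimization (DRO) protects small subpopulations by upweighting large losses, which also exposes it to outliers. The DORO method of \citet{zhai} repairs this. Their main theorem says that if an $\epsilon$ fraction of the data is contaminated and the clean loss has a finite $2k$-th moment, then the DORO minimizer has excess DRO risk $O(\epsilon^{1-1/(2k)})$ for CVaR and $O(\epsilon^{1/2-1/(2k)})$ for the $\chi^2$ divergence. In this work we prove that theorem from the definitions, using one coupling, Jensen's inequality and H\"older's inequality. The proof uses no duality and no case analysis. It gives smaller constants and covers every Cressie-Read divergence of order greater than one at once. A short refinement shows that, for small $\epsilon$, DORO is exactly minimax optimal among deterministic learners.
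\end{abstract}

\section{Introduction}

A model trained on one population is often required to be accurate on each of its subpopulations. DRO pursues this goal by letting an adversary reweight the data before the risk is measured. If the data contain outliers, the adversary spends its weight on them. \citet{zhai} therefore introduced DORO (distributional and outlier robust optimization), in which the learner discards an $\epsilon$ fraction of the data before the adversary moves. Their main result (Theorem 5 there) is that the resulting model is nearly optimal for DRO on the clean distribution.

The original proof, which is the only one we know, works with the dual form of the DRO risk. Its estimates depend on the dual variable, and much of its length goes into controlling that variable.

We work with the adversary's weights instead. The clean distribution and the distribution kept by the learner can be sampled together so that the two samples agree outside an event of probability $\epsilon/(1-\epsilon)$. A weight that is allowed for the first sample, averaged given the second, is allowed for the second. The adversary therefore gives up at most the weighted clean loss on that rare event, and H\"older's inequality bounds this amount.

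\paragraph{Contributions}
\begin{itemize}
\item We prove the main theorem of \citet{zhai} under the same hypotheses, with smaller constants and for the whole Cressie-Read family (Theorem~\ref{thm:main}). Appendices~\ref{app:coupling} and~\ref{app:main} contain the entire proof.
\item We also recover their lower bound, in a form that determines the optimal constant (Theorem~\ref{thm:lower}), and their bound on the worst subpopulation (Corollary~\ref{cor:groups}). The main proof uses neither.
\end{itemize}

\paragraph{Related Work}
Learning with Cressie-Read DRO was developed by \citet{duchi}. The DORO risk, the rates proved here, and the outer plan of bounding the DORO risk on both sides by the clean DRO risk are due to \citet{zhai}. So is the total variation bound $\epsilon/(1-\epsilon)$: our Lemma~\ref{lem:coupling} is the estimate behind their Lemma 4, written as the classical maximal coupling \citep{lindvall}. Our contribution is to replace the analysis that follows that estimate.

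The tools we use are standard. Bounding the contribution of a rare event by a moment is the basic resilience argument of robust statistics \citep{steinhardt,zhu}. Risk measures under different distributions were compared through couplings by \citet{pichler}. Carrying a measure across a coupling while controlling its divergence by Jensen's inequality is the data processing argument behind the ``shadows'' of \citet{eckstein}. Exponents of the same form as ours occur in robust estimation under Wasserstein distances \citep{nietert}.

Among recent papers, \citet{mulumudi} bound the change in CVaR under a total variation perturbation when both distributions have bounded moments. We need a one-sided bound, since the learner's distribution may retain arbitrary outliers. \citet{aigner} avoid the dual form in a different problem, the sample complexity of DRO for the 0--1 loss. They use the known reduction of an event's worst-case probability to a two-point problem, as we do in Theorem~\ref{thm:lower}.

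\section{Background}

We recall the setting of \citet{zhai}. Data points lie in an arbitrary measurable space, and $\ell(\theta;\cdot)\ge 0$ is a measurable loss for each $\theta\in\Theta$. Risks take values in $[0,\infty]$.

\subsection{Subpopulation Shift}

Let $P$ be the clean distribution, and let $\gD_1,\dots,\gD_K$ be events of positive probability, called domains. They may overlap. The \emph{worst-case risk} is
$\gR_{\max}(\theta;P)=\max_j \E_P[\ell(\theta;Z)\mid Z\in\gD_j]$.

\subsection{Distributionally Robust Optimization (DRO)}

When the domains are unknown, DRO takes the worst case over all $Q\ll P$ with $D_\beta(Q\,\|\,P)\le\rho$. For $1<\beta<\infty$, the Cressie-Read divergence is
\[
D_\beta(Q\,\|\,P)=\frac{\E_P[w^\beta-\beta w+\beta-1]}{\beta(\beta-1)}=\frac{\E_P[w^\beta]-1}{\beta(\beta-1)},
\qquad w=\frac{dQ}{dP}.
\]
The constraint thus says $\|w\|_{L^\beta(P)}\le c$, where $c=(1+\beta(\beta-1)\rho)^{1/\beta}$. So the \emph{DRO risk} is
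\begin{equation}\label{eq:dro}
\gR(\theta;P)=\sup_{w\in\gB(P)}\E_P[w(Z)\,\ell(\theta;Z)],
\qquad
\gB(P)=\{w\ge0:\ \E_P[w]=1,\ \|w\|_{L^\beta(P)}\le c\}.
\end{equation}
Taking $\beta=2$ and $c=\sqrt{1+2\rho}$ gives the $\chi^2$-DRO risk $\gR_{\chi^2,\rho}$. We also allow $\beta=\infty$ with $c=1/\alpha$ and $0<\alpha\le1$, which gives the conditional value-at-risk $\cvar_\alpha$. Throughout, $1/\beta+1/\beta_*=1$.

\subsection{DORO}

\paragraph{Problem Setting}
The learner observes $P$ through Huber's contamination model \citep{huber}:
\begin{equation}\label{eq:huber}
\ptrain=(1-\epsilon)P+\epsilon\tilde P,\qquad 0<\epsilon<\tfrac12,
\end{equation}
with no assumption on the distribution $\tilde P$. We write
\[
\delta=\frac{\epsilon}{1-\epsilon},\qquad\text{so that}\qquad \epsilon<\delta<2\epsilon<1 .
\]

\paragraph{DORO Risk}
Call a distribution $P'$ a \emph{candidate} if $\ptrain=(1-\epsilon)P'+\epsilon\tilde P'$ for some distribution $\tilde P'$. In particular, $P$ is a candidate. The \emph{DORO risk} is
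\begin{equation}\label{eq:doro}
\gR_\epsilon(\theta;\ptrain)=\inf\{\gR(\theta;P'):\ P'\text{ is a candidate}\}.
\end{equation}
Its two special cases are written $\cvar_{\alpha,\epsilon}$ and $\gR_{\chi^2,\rho,\epsilon}$.

\section{The Difficulty Comes from the Dual Variable}

We describe the original argument for comparison only. It starts from the duality formula \citep{duchi}
\[
\gR(\theta;P)=\inf_{\eta\in\mathbb R}\left\{c\,\|(\ell-\eta)_+\|_{L^{\beta_*}(P)}+\eta\right\}.
\]
Lemma 8 of \citet{zhai} compares this norm under $P$ and under a candidate $P'$. It writes moments as tail integrals, splits the integrals, applies Markov's inequality and optimizes the splitting point. The resulting error is proportional to $\|(\ell-\eta)_+\|_{L^{2k}(P)}$, which is unbounded as $\eta\to-\infty$.

Each divergence then needs its own treatment of negative $\eta$. For CVaR this is easy. For $\chi^2$, their Lemma 9 determines the sign of the optimal $\eta$ and, when it is negative, finds closed forms for it and for the risk. The proof ends with two further cases, according to how negative the optimal $\eta$ for $P'$ is. None of these steps occurs in our proof. Table~\ref{tab:constants} compares the resulting constants.

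\begin{table}[ht]
\centering
\caption{The constant multiplying $\sigma_{2k}\,\delta^{1/\beta_*-1/(2k)}$ in the excess risk bound.}
\label{tab:constants}
\medskip
\begin{tabular}{lcc}
\toprule
 & \citet{zhai} & Theorem~\ref{thm:main}\\
\midrule
CVaR & $c\cdot\frac{2k}{2k-1}$ & $c$\\[4pt]
$\chi^2$-DRO & $c\,\bigl(1+\frac{c}{2\rho}\bigr)\,2^{-1/(2k)}\sqrt{\frac{k}{k-1}}$ & $c$\\[4pt]
Other $\beta>1$ & not treated & $c$\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Analysis}

This section states the results, and Appendix~\ref{app:proofs} proves them. There are two conclusions:
\begin{enumerate}
\item Minimizing the DORO risk nearly minimizes the clean DRO risk (Theorem~\ref{thm:main}), and no learner has a better rate (Theorem~\ref{thm:lower}).
\item The DORO risk bounds the risk on every domain, up to an additive error (Corollary~\ref{cor:groups}).
\end{enumerate}

The contamination model enters the upper bounds through one coupling.

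\begin{lem}\label{lem:coupling}
For every candidate $P'$ there are random variables $Z\sim P$ and $Z'\sim P'$ on a common probability space, and an event $A$ of probability $\delta$, such that $Z=Z'$ outside $A$.
\end{lem}

Fix $\beta\in(1,\infty]$ and a real number $k$ with $2k\ge\beta_*$. Write $\sigma_{2k}(\theta)=\E_P[\ell(\theta;Z)^{2k}]^{1/(2k)}$.

\begin{thm}\label{thm:main}
Under \eqref{eq:huber}, every $\theta$ with $\sigma_{2k}(\theta)<\infty$ satisfies
\begin{equation}\label{eq:key}
\gR(\theta;P)\le\gR_\epsilon(\theta;\ptrain)+c\,\sigma_{2k}(\theta)\,\delta^{\frac1{\beta_*}-\frac1{2k}}.
\end{equation}
If $\hat\theta$ minimizes the DORO risk and $\sigma_{2k}=\sigma_{2k}(\hat\theta)<\infty$, then
\begin{equation}\label{eq:excess}
\gR(\hat\theta;P)-\inf_\theta\gR(\theta;P)\le c\,\sigma_{2k}\,\delta^{\frac1{\beta_*}-\frac1{2k}}.
\end{equation}
\end{thm}

Since $\delta<2\epsilon$, the choices $\beta=\infty$ and $\beta=2$ give, for the respective minimizers,
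\begin{align*}
\cvar_\alpha(\hat\theta;P)-\inf_\theta\cvar_\alpha(\theta;P)&\le \frac2\alpha\,\sigma_{2k}\,\epsilon^{1-\frac1{2k}} &&(k\ge\tfrac12),\\
\gR_{\chi^2,\rho}(\hat\theta;P)-\inf_\theta\gR_{\chi^2,\rho}(\theta;P)&\le \sqrt{2+4\rho}\;\sigma_{2k}\,\epsilon^{\frac12-\frac1{2k}} &&(k\ge1).
\end{align*}
These are the two assertions of Theorem 5 of \citet{zhai}, whose proof covers $k>\frac12$ and $k>1$ respectively. As in that theorem, the moment is assumed finite only under $P$ and only at $\hat\theta$.

For the converse, let $g$ be the largest mass that a weight in \eqref{eq:dro} can give to the first point of the two-point distribution $(\delta,1-\delta)$. We check in Appendix~\ref{app:lower} that
\begin{equation}\label{eq:g}
g=\min\{1,\delta/\alpha\}\ \text{ for CVaR},\qquad
g=\min\bigl\{1,\ \delta+\sqrt{2\rho\delta(1-\delta)}\bigr\}\ \text{ for }\chi^2 .
\end{equation}

\begin{thm}\label{thm:lower}
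\emph{(a)} For every $\sigma>0$ there are a loss and a distribution $\ptrain$ with the following property. Every deterministic learner that sees only $\ptrain$ has excess DRO risk at least $g\sigma\delta^{-1/(2k)}$ on some $P$ that satisfies \eqref{eq:huber} and $\sup_\theta\sigma_{2k}(\theta)\le\sigma$. For a randomized learner, half of this bound holds in expectation.

\emph{(b)} If $g<1$, the right side of \eqref{eq:excess} can be replaced by $g\,\sigma_{2k}\,\delta^{-1/(2k)}$.
\end{thm}

By \eqref{eq:g}, $g\ge\delta$ for CVaR. For $\chi^2$ we have $g\ge\min\{1,\sqrt{2\rho}\}\sqrt\delta$, because $\sqrt\delta+\sqrt{1-\delta}\ge1$. So part (a) gives both rates in Theorem 6 of \citet{zhai}. The condition $g<1$ is equivalent to $c\,\delta^{1/\beta_*}<1$ and holds for all small $\epsilon$. In that range the two parts match, so no deterministic learner improves on DORO's worst-case guarantee, even in the constant.

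The second conclusion follows from \eqref{eq:key}.

\begin{cor}\label{cor:groups}
Let $\alpha=\min_jP(\gD_j)$ and $2\rho\ge1/\alpha-1$. If $\E_P[\ell(\theta;Z)^2]\le\sigma^2$, then
\[
\gR_{\max}(\theta;P)\le\cvar_{\alpha,\epsilon}(\theta;\ptrain)+\frac{\sigma\sqrt\delta}{\alpha}
\le\gR_{\chi^2,\rho,\epsilon}(\theta;\ptrain)+\frac{\sigma\sqrt\delta}{\alpha}.
\]
\end{cor}

Theorem 7 of \citet{zhai} has three times the maximum of the two terms in place of their sum. Its $\chi^2$ part uses the radius $\rho=\frac12(1/\alpha-1)^2$, which meets our condition when $\alpha\le\frac12$. For $\frac12<\alpha<1$ the $\chi^2$ ball of that radius need not contain the CVaR ball, and we make no claim about it.

\section{Discussion}

The guarantee for DORO rests on two facts: any candidate agrees with the clean distribution outside a rare event, and averaging an allowed weight leaves it allowed. Non-negativity of the loss lets us drop the candidate's loss on the rare event, which is why nothing is assumed about the outliers.

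Like the theorem it reproves, our result concerns population risks. It does not address sampling error or the convergence of the minibatch algorithm used to train DORO.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:coupling}}\label{app:coupling}

As candidates, $P$ and $P'$ have densities $p,p'\le\frac1{1-\epsilon}=1+\delta$ with respect to $\ptrain$. Hence
\[
\int\min\{p,p'\}\,d\ptrain=2-\int\max\{p,p'\}\,d\ptrain\ge1-\delta .
\]
Let $U$ be the distribution with density proportional to $\min\{p,p'\}$. Both $P$ and $P'$ are at least $(1-\delta)U$, so $P=(1-\delta)U+\delta V$ and $P'=(1-\delta)U+\delta V'$ for some distributions $V,V'$. Toss a coin with probability $\delta$ of heads, and let $A$ be the event of heads. On $A$, draw $Z\sim V$ and $Z'\sim V'$ independently. Otherwise draw $Z=Z'\sim U$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

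Fix $\theta$ and write $\ell=\ell(\theta;\cdot)$. Take any candidate $P'$ and any $w\in\gB(P)$. Let $Z,Z',A$ be as in Lemma~\ref{lem:coupling}, and put $W=w(Z)$. Since $\ell\ge0$ and $Z=Z'$ outside $A$,
\begin{equation}\label{eq:split}
\E_P[w\ell]=\E[W\ell(Z)]\le\E[W\ell(Z')]+\E[W\ell(Z)\one_A].
\end{equation}

For the first term, write $\E[W\mid Z']=w'(Z')$. Conditional expectation preserves non-negativity and the mean, and by Jensen's inequality it does not increase the $L^\beta$ norm. So $w'\in\gB(P')$, and
\[
\E[W\ell(Z')]=\E_{P'}[w'\ell]\le\gR(\theta;P').
\]

For the second term, apply H\"older's inequality with the reciprocal exponents $\frac1\beta$, $\frac1{2k}$ and $\frac1{\beta_*}-\frac1{2k}$, which are non-negative and sum to one:
\begin{equation}\label{eq:holder}
\E[W\ell(Z)\one_A]\le\|W\|_\beta\,\|\ell(Z)\|_{2k}\,\Pr(A)^{\frac1{\beta_*}-\frac1{2k}}
\le c\,\sigma_{2k}(\theta)\,\delta^{\frac1{\beta_*}-\frac1{2k}}.
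\end{equation}

Insert both bounds in \eqref{eq:split}. Taking the supremum over $w$ and the infimum over $P'$ gives \eqref{eq:key}.

Finally, $\hat\theta$ is a minimizer and $P$ is a candidate, so
$\gR_\epsilon(\hat\theta;\ptrain)\le\gR_\epsilon(\theta;\ptrain)\le\gR(\theta;P)$
for every $\theta$. Together with \eqref{eq:key} at $\hat\theta$, this gives \eqref{eq:excess}. The difference in \eqref{eq:excess} is well defined, since $\gR(\hat\theta;P)\le c\,\sigma_{2k}<\infty$ by H\"older's inequality. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The weight that turns $(\delta,1-\delta)$ into $(t,1-t)$ is $\bigl(\frac t\delta,\frac{1-t}{1-\delta}\bigr)$. So $g=\min\{1,c\delta\}$ for $\beta=\infty$, while for $\beta<\infty$,
\[
g=\max\{t\in[0,1]:h(t)\le c^\beta\},\qquad h(t)=t^\beta\delta^{1-\beta}+(1-t)^\beta(1-\delta)^{1-\beta}.
\]
For $\beta=2$ we have $h(t)=1+\frac{(t-\delta)^2}{\delta(1-\delta)}$. This verifies \eqref{eq:g}.

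\paragraph{Part (a)}
We use a symmetric version of the rare large loss in the construction of \citet{zhai}. Let $\ptrain$ give masses $1-2\epsilon,\epsilon,\epsilon$ to the points $0,1,2$. Let $\Theta=\{1,2\}$ and $\ell(\theta;z)=M\one\{z=\theta\}$, where $M=\sigma\delta^{-1/(2k)}$. For $i\in\{1,2\}$, let $P_i$ give mass $\delta$ to $i$ and mass $1-\delta$ to $0$.

Each $P_i$ satisfies \eqref{eq:huber}, with all outliers at $3-i$. It satisfies the moment bound because $M^{2k}\delta=\sigma^{2k}$. Moreover $\gR(i;P_i)=gM$ and $\gR(3-i;P_i)=0$. A learner that outputs $i$ therefore has excess risk $gM$ on $P_i$. A randomized learner outputs some $i$ with probability at least $\frac12$.

\paragraph{Part (b)}
We may replace $W$ by $W\one_A$ in \eqref{eq:holder}, so it suffices to show $\|W\one_A\|_\beta\le g\,\delta^{-1/\beta_*}$. For $\beta=\infty$ this holds because $g=c\delta$. For $\beta<\infty$, continuity of $h$ and $g<1$ give $h(g)=c^\beta$. Put $t=\E[W\one_A]$. Jensen's inequality on $A$ and on $A^c$ gives
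\[
\E[W^\beta\one_A]\ge t^\beta\delta^{1-\beta},\qquad
\E[W^\beta\one_{A^c}]\ge(1-t)^\beta(1-\delta)^{1-\beta}.
\]
Adding these shows $h(t)\le c^\beta$, so $t\le g$. The second inequality then yields
\[
\E[W^\beta\one_A]\le c^\beta-(1-g)^\beta(1-\delta)^{1-\beta}=g^\beta\delta^{1-\beta}.
\]
Taking $\beta$-th roots finishes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:groups}}

Each weight $\one_{\gD_j}/P(\gD_j)$ has mean one and is at most $1/\alpha$, so $\gR_{\max}(\theta;P)\le\cvar_\alpha(\theta;P)$. Now \eqref{eq:key} with $\beta=\infty$ and $k=1$ gives the first inequality. If $0\le w\le1/\alpha$ and $\E_{P'}[w]=1$, then $\E_{P'}[w^2]\le1/\alpha\le1+2\rho$. Hence $\cvar_\alpha(\theta;P')\le\gR_{\chi^2,\rho}(\theta;P')$ for every candidate $P'$, which gives the second. \qed

\end{document}
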